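\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathcal E}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\hK}{\widehat K}
\newcommand{\CTLK}{\mathrm{CTL}^*\mathrm K_n}
\newcommand{\Ack}{\textsc{Ackermann}}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\dn}{{\downarrow}}
\newcommand{\site}[1]{\mathsf{#1}}
\newcommand{\One}{\mathrm{One}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\seen}{\mathrm{seen}}

\title{Epistemic Planning with Ignorance Preconditions\\ and No Factual Change Is Ackermann-Complete}
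\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epistemic planning in Dynamic Epistemic Logic is decidable for propositional events, but undecidable in general for preconditions of modal depth one. We show that, for events that do not change facts, decidability can be recovered by restricting the sign of the modalities instead of their depth. If knowledge operators occur only negatively in preconditions, the generated forest is effectively a regular structure, for any number of agents, any accessibility relations and any modal depth. Epistemic planning and epistemic protocol synthesis, in the usual languages without common knowledge, are therefore decidable for such events, and we prove that they are Ackermann-complete. Both become undecidable, already for two S5 agents and preconditions of depth one, if knowledge operators occur only positively instead, or if events may set a single atomic proposition to true.
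\end{abstract}

\section{Introduction}

Epistemic planning \cite{BA11} asks whether some sequence of events, described in Dynamic Epistemic Logic (DEL), leads a group of agents to a desired state of knowledge. The problem is undecidable, even for events that do not change facts \cite{AB13}. It is decidable when all pre- and postconditions are propositional \cite{YWL13}. Aucher, Maubert and Pinchinat \cite{AMP14} explained this by showing that such events generate a regular structure, which also let them synthesize protocols from epistemic temporal specifications. Their method was later extended to richer goals \cite{DPS18}. Bounding the modal depth of preconditions, however, gives nothing more. Without factual change, planning is undecidable at depth two \cite{CMS16}, and Achilleos \cite{Ach26} recently proved the same at depth one. Previous approaches that keep modal preconditions restrict something else: they consider a single introspective agent \cite{BA11}, require the preconditions of an action to be mutually exclusive \cite{BCPS20}, or impose interaction axioms on the agents \cite{BFMT23}.

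In this paper we restrict the \emph{sign} of preconditions. In an \emph{ignorance event model}, events do not change facts, and knowledge operators occur only negatively in preconditions. An event may thus require any fact and any lack of knowledge. A child may say that she does not know whether she is muddy. An agent may ask about $p$ only if she does not know the answer, or send $p$ to $b$ only if she considers it possible that $b$ does not know it. These events may be public, private or lost in transit, since the accessibility relations are arbitrary. We prove that ignorance event models effectively generate regular structures (Theorem~\ref{th-regular}), and that planning and protocol synthesis are \Ack-complete for them (Theorem~\ref{th-main}). Goals may use knowledge operators with both signs; as in \cite{AMP14}, there is no common knowledge operator. To our knowledge, this is the first decidable class of epistemic planning with preconditions of unbounded modal depth and no condition on the agents, on the relations, or on how preconditions overlap. It is incomparable with the propositional class, which allows factual change.

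Neither of the two restrictions can be dropped. Planning is undecidable if events may set one atomic proposition to true (Theorem~\ref{th-post}). It is also undecidable without factual change if knowledge occurs only \emph{positively} in preconditions (Theorem~\ref{th-knowledge}). For two agents this strengthens the theorem of \cite{Ach26}, whose reduction uses both signs. Finally, \cite{AMP14} proposes the synthesis of maximal permissive protocols as future work. Our regularity theorem provides them, for ignorance event models and ignorance invariants, even when the agents know the protocol (Corollary~\ref{cor-permissive}).

\section{DEL models}

Let $\Ag$ be a finite set of agents and $\AP$ a finite set of atomic propositions. \emph{Epistemic formulas} are built from $\AP$ with the Boolean connectives and the operators $K_i$, for $i\in\Ag$. We write $\hK_i\varphi$ for $\neg K_i\neg\varphi$.

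\begin{definition}
An \emph{epistemic model} $\M=(W,\{R_i\}_{i\in\Ag},V)$ consists of a finite set of worlds, a binary relation on $W$ for each agent, and a valuation $V:\AP\to2^W$. An \emph{event model} $\E=(E,\{R_i\}_{i\in\Ag},\pre,\post)$ consists of a finite nonempty set of events, a binary relation on $E$ for each agent, and epistemic formulas $\pre(e)$ and $\post(e)(p)$ for $e\in E$ and $p\in\AP$. A model of either kind is \emph{S5} if its relations are equivalences.
\end{definition}

As usual, $K_i\varphi$ holds at $w$ if $\varphi$ holds at all $R_i$-successors of $w$. The worlds of the \emph{update product} $\M\otimes\E$ are the pairs $(w,e)$ with $\M,w\models\pre(e)$. They are related componentwise, and $p$ holds at $(w,e)$ if $\M,w\models\post(e)(p)$. An event model is \emph{propositional} if no $K_i$ occurs in it. It is \emph{without factual change} if $\post(e)(p)=p$ for all $e$ and $p$.

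\begin{definition}
\emph{Ignorance formulas} are given by the grammar
\[\varphi::=\top\mid\bot\mid p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\hK_i\varphi .\]
An \emph{ignorance event model} is an event model without factual change whose preconditions are ignorance formulas.
\end{definition}

These are the existential formulas of modal logic. They are \emph{monotone}: if one holds at a world of an induced substructure, it holds there in the whole structure. This classical fact was used by van Benthem \cite{vB07} to study iterated public announcements.

\section{Words, forests and fast-growing functions}

We write $v\sub u$ if $v$ is a \emph{subword} of $u$, that is, if $v$ is obtained by deleting letters of $u$.

The worlds of the iterated products $\M\otimes\E\otimes\dots\otimes\E$ are written as words $we_1\dots e_n\in WE^*$ and called \emph{histories}. The disjoint union of these products, for $n\ge0$, is the forest $\M\E^*$, and we denote its domain by $D$. It is a \emph{regular structure} \cite{AMP14} if $D$ and the extensions of the atomic propositions are regular languages, and its relations are recognized by synchronous transducers.

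When $\E$ is without factual change, we regard every set $P\subseteq WE^*$ as a structure. The word $wu$ has the valuation of $w$, and $h\sim_ih'$ if $h$ and $h'$ have the same length and are $R_i$-related letter by letter. The truth of a formula at $h$ then depends only on the words of $P$ of length $|h|$. The forest $\M\E^*$ is the structure on $D$, and
\begin{equation}\label{eq-domain}
he\in D\quad\text{iff}\quad h\in D\text{ and }D,h\models\pre(e).
\end{equation}

A \emph{protocol} is a subset of $D$ closed under nonempty prefixes. It is \emph{rooted in $w$} if $w$ is its only word of length one. The logic $\CTLK$ extends $\mathrm{CTL}^*$ with the operators $K_i$. Following \cite{AMP14}, it is evaluated on a rooted protocol, except that $K_i$ moves to the related histories of the whole forest $\M\E^*$, where the evaluation continues. In particular, an epistemic formula has the same value at a node of the protocol as in $\M\E^*$.

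The fast-growing functions are $F_0(x)=x+1$ and $F_{k+1}(x)=F_k^{x+1}(x)$, where the exponent denotes iteration, and $F_\omega(x)=F_{x+1}(x)$. The value $F_k(x)$ is monotone in $k$ and $x$, and $F_2(x)\ge2^x$. Every primitive recursive function is bounded by some $F_k$ on arguments $x\ge2$. The class \Ack{} consists of the problems decidable in time $F_\omega(p(n))$ for some primitive recursive $p$. Hardness is meant under primitive recursive reductions, and hard problems are not primitive recursive \cite{Sch16}.

\section{Ignorance and regular structures}

In this section we fix an epistemic model $\M$, an ignorance event model $\E$ and an ignorance formula $\chi$. The formula $\chi$ is an invariant, needed only for permissive protocols; for planning, $\chi=\top$. Let $\Phi$ consist of $\top$ and the subformulas of $\chi$ and of the preconditions. Let $d=|E|$ and $s=\max(4,|W|,d,|\Phi|)$.

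\begin{definition}
A set $P\subseteq WE^*$ is \emph{$\chi$-safe} if it is closed under nonempty prefixes, $P,h\models\chi$ for all $h\in P$, and $P,h\models\pre(e)$ whenever $he\in P$.
\end{definition}

By monotonicity, a union of $\chi$-safe sets is $\chi$-safe, so there is a largest one, $P_\chi$. Monotonicity and \eqref{eq-domain} also show, by induction on the length of words, that every $\chi$-safe set is included in $D$. Since $D$ is $\top$-safe, $P_\top=D$.

\begin{theorem}\label{th-regular}
Let $\E$ be an ignorance event model, $\chi$ an ignorance formula, and $\ell=F_{2d+4}(s)$. For all $w\in W$ and $u\in E^*$,
\[wu\in P_\chi\quad\text{iff}\quad wv\in P_\chi\text{ for every }v\sub u\text{ with }|v|\le\ell .\]
A deterministic automaton for $P_\chi$ can be computed in time elementary in $\ell$ and the size of the input. In particular, $\M\E^*$ is effectively a regular structure.
\end{theorem}

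The proof takes three lemmas, in which we write $P$ for $P_\chi$. The first says that deleting events preserves both executability and ignorance.

\begin{lemma}\label{lem-delete}
If $wu\in P$ and $v\sub u$, then $wv\in P$, and every ignorance formula true at $wu$ in $P$ is true at $wv$ in $P$.
\end{lemma}

\begin{proof}
Let $P'=\{wv\mid wu\in P,\ v\sub u\}$. For $wu\in P$, $v\sub u$ and an ignorance formula $\varphi$, we have
\begin{equation}\label{eq-delete}
P,wu\models\varphi\quad\text{implies}\quad P',wv\models\varphi .
\end{equation}
This is proved by induction on $\varphi$, and only the case $\varphi=\hK_i\psi$ needs an argument. Let $w'u'\in P$ be a $\sim_i$-successor of $wu$ that satisfies $\psi$. Delete from $u'$ the positions that were deleted from $u$, and call the result $v'$. Then $w'v'\in P'$ and $wv\sim_iw'v'$, and $P',w'v'\models\psi$ by induction.

The set $P'$ is closed under nonempty prefixes, and satisfies $\chi$ everywhere by \eqref{eq-delete}. If $wve\in P'$, then, as $P$ is closed under nonempty prefixes, there is $wue\in P$ with $v\sub u$. So $P,wu\models\pre(e)$, and $P',wv\models\pre(e)$ by \eqref{eq-delete}. Hence $P'$ is $\chi$-safe, so $P'=P$, and \eqref{eq-delete} is the second claim.
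\end{proof}

By Higman's lemma \cite{Hig52}, this already implies that $P$ is regular, but it gives neither an automaton nor a bound. For these we use the products of \cite{ACBJ04}, which we call patterns. A \emph{pattern} $\pi$ is a finite sequence of \emph{items}, each of which is either a single event $e$ or a \emph{block}, that is, a nonempty set $A\subseteq E$. The language $\dn\pi$ is the concatenation of $\{\varepsilon,e\}$ for each single event and $A^*$ for each block. Let $\bar A$ be the word that lists $A$ in some fixed order. The word $\pi[n]$ is obtained from $\pi$ by replacing each block $A$ with $\bar A^n$. We put
\[c=d\,2^d\qquad\text{and}\qquad N(m)=c^{\,s^2(d+2^d)^m}.\]

The next lemma says that, in a pattern with $m$ items, $N(m)$ repetitions are as good as arbitrarily many. The reason is that an agent's alternatives to a pattern can be described without using more items.

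\begin{lemma}\label{lem-saturate}
If $\pi$ has at most $m$ items and $w\,\pi[N(m)]\in P$, then $wu\in P$ for all $u\in\dn\pi$.
\end{lemma}

\begin{proof}
Consider the triples $(w,\varphi,\pi)$ where $w\in W$, $\varphi\in\Phi$ and $\pi$ has at most $m$ items. There are at most $T=s^2(d+2^d)^m$ of them. Let $G_n$ be the set of those such that $w\,\pi[n]$ belongs to $P$ and satisfies $\varphi$ in $P$. By Lemma~\ref{lem-delete}, $G_n\supseteq G_{n+1}$. Hence $G_n=G_{cn}$ for some $n=c^k$ with $0\le k\le T$. Fix this $n$, and let $G=G_n=G_{n+1}=G_{cn}$. Define
\[P'=\{wu\mid(w,\top,\pi)\in G,\ u\in\dn\pi\}.\]
Since $n\le N(m)$, it suffices to prove $P'\subseteq P$, and hence to prove that $P'$ is $\chi$-safe.

We first show by induction on $\varphi$ that
\begin{equation}\label{eq-saturate}
(w,\varphi,\pi)\in G\text{ and }u\in\dn\pi\quad\text{imply}\quad wu\in P'\text{ and }P',wu\models\varphi .
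\end{equation}
Membership is clear, because $(w,\top,\pi)\in G$. So are the cases of constants, literals, $\wedge$ and $\vee$. Let $\varphi=\hK_i\psi$. As the triple is in $G_{cn}$, some $w'v\in P$ with $w\,\pi[cn]\sim_iw'v$ satisfies $\psi$. We build a pattern $\pi'$ from $\pi$, item by item.
\begin{itemize}
\item A single event is replaced with the letter of $v$ that faces it.
\item For a block $A$, the $cn$ copies of $\bar A$ face $cn$ consecutive factors of $v$. At least $cn/2^d=dn$ of these factors have the same set $B$ of letters, and we replace $A$ with $B$. Every event of $A$ has an $R_i$-successor in $B$. Choosing one letter in each of $|B|n$ such factors shows that $\bar B^n$ is a subword of this part of $v$.
\end{itemize}
Thus $\pi'[n]\sub v$, and $(w',\psi,\pi')\in G$ by Lemma~\ref{lem-delete}. Given $u\in\dn\pi$, replace each of its letters with an $R_i$-successor taken from the corresponding item of $\pi'$. This gives $u'\in\dn\pi'$ with $wu\sim_iw'u'$. By induction, $w'u'\in P'$ and $P',w'u'\models\psi$, which proves \eqref{eq-saturate}.

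The set $P'$ is closed under nonempty prefixes. If $(w,\top,\pi)\in G$ then $(w,\chi,\pi)\in G$, so $\chi$ holds everywhere in $P'$ by \eqref{eq-saturate}. Finally, let $(w,\top,\pi)\in G$ and $ue\in\dn\pi$, and consider the item that produces the last letter $e$. Let $\pi'$ be the prefix of $\pi$ that stops just before this item if it is a single event, and just after it if it is a block. Then $u\in\dn\pi'$ and $\pi'[n]\,e\sub\pi[n+1]$. As $G=G_{n+1}$, Lemma~\ref{lem-delete} gives $w\,\pi'[n]\,e\in P$. Therefore $(w,\pre(e),\pi')\in G$, and $P',wu\models\pre(e)$ by \eqref{eq-saturate}.
\end{proof}

It remains to describe an arbitrary word by a pattern whose blocks are long compared with its number of items. This is in the spirit of Rackoff's distinction between small and large counters \cite{Rac78}. We use the following estimate, valid for $m\ge s$:
\begin{equation}\label{eq-estimate}
3m^2N(m)\le2^{2^{2m^2}}\le F_2^4(m)\le F_3(m).
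\end{equation}

\begin{lemma}\label{lem-decompose}
For every $u\in E^*$ there is a pattern $\pi$ with $m\le F_{2d+3}(s)$ items such that $u\in\dn\pi$ and $\pi[N(m)]\sub u$.
\end{lemma}

\begin{proof}
We maintain a pattern and a factorization of $u$ with one factor per item. The factor of a single event $e$ is $e$, and the factor of a block $A$ lies in $A^*$. We start with the one block $E$.

Let $m$ be the current number of items. If the factor of every block $A$ has $\bar A^{N(m)}$ as a subword, we stop. Otherwise take a block $A$ whose factor $x$ does not. Let $a_1\dots a_r$ be the longest prefix of $\bar A^{N(m)}$ that is a subword of $x$, and let $a_{r+1}$ be the next letter. Matching greedily from the left gives
\[x=x_1a_1\dots x_ra_rx_{r+1},\qquad x_k\in(A\setminus\{a_k\})^*,\qquad r<dN(m).\]
We \emph{split} the block into the items $A\setminus\{a_1\},a_1,\dots,a_r,A\setminus\{a_{r+1}\}$, omitting empty sets. The process terminates, because the tuple of the numbers of blocks of sizes $d,\dots,1$ decreases lexicographically. The final pattern has the two required properties, and it remains to count its items.

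For $m\ge s$, one split turns a pattern with at most $m$ items into one with at most $m+2dN(m)\le F_3(m)$ items, by \eqref{eq-estimate}. We claim that any sequence of splits of blocks of size at most $j$ turns it into one with at most $F_{2j+3}(m)$ items. For $j=0$ the sequence is empty. For $j+1$, no block of size $j+1$ is created, so at most $m$ such blocks are split. The sequence thus consists of at most $m+1$ pieces, each made of at most one such split followed by splits of smaller blocks. A piece raises a bound $m'\ge s$ to at most $F_{2j+3}(F_3(m'))\le F_{2j+4}(m')$. The total is at most $F_{2j+4}^{m+1}(m)=F_{2j+5}(m)$, as claimed. Taking $j=d$ and $m=s$ ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-regular}]
One direction of the equivalence is Lemma~\ref{lem-delete}. For the other, take $\pi$ and $m$ as in Lemma~\ref{lem-decompose}, and let $v=\pi[N(m)]$. Then $v\sub u$, and by \eqref{eq-estimate}
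\[|v|\le dmN(m)\le F_3(F_{2d+3}(s))\le\ell .\]
So $wv\in P$ by assumption, and $wu\in P$ by Lemma~\ref{lem-saturate}.

Cutting a $\chi$-safe set at some length leaves it $\chi$-safe. Hence $P\cap WE^{\le\ell}$ is the largest $\chi$-safe subset of $WE^{\le\ell}$. We compute it by starting from $WE^{\le\ell}$ and repeatedly removing a word that violates one of the three conditions. By monotonicity, no word of a $\chi$-safe subset is ever removed. The automaton for $P$ then stores the first letter and the set of subwords of length at most $\ell$ of the events read so far.

For $\chi=\top$ this automaton recognizes $D$. The valuation of $\M\E^*$ depends only on the first letter, and its relations are letter-by-letter relations restricted to $D$, so $\M\E^*$ is a regular structure.
\end{proof}

\section{Epistemic protocol synthesis}

We use the formulations of \cite{AMP14}.

\begin{definition}
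Let $\M$ be an epistemic model, $w$ one of its worlds and $\E$ an event model. The \emph{epistemic planning problem} asks, given also $E_0\subseteq E$ and an epistemic formula $\varphi$, whether there is a \emph{solution plan}: a word $u\in E_0^*$ such that $wu\in D$ and $\M\E^*,wu\models\varphi$. The \emph{epistemic protocol synthesis problem} asks, given a $\CTLK$ formula, whether some protocol rooted in $w$ satisfies it, and for such a protocol if there is one.
\end{definition}

We rely on the following result. Its algorithms perform one powerset construction for each level of nesting of knowledge operators in the goal.

\begin{theorem}[\cite{AMP14}]\label{th-amp}
For propositional event models, both problems can be solved, and a finite automaton for the set of solution plans can be built, in primitive recursive time.
\end{theorem}

Our main result is its counterpart for ignorance.

\begin{theorem}\label{th-main}
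For ignorance event models, epistemic planning and epistemic protocol synthesis are \Ack-complete, and the set of solution plans is effectively regular. Both problems are primitive recursive for each fixed number of events. Hardness holds for two agents, S5 models, preconditions of modal depth one, and goals with at most two nested knowledge operators.
\end{theorem}

\begin{proof}[Proof of the upper bounds]
Compute a deterministic automaton for $D$ by Theorem~\ref{th-regular}, and introduce a fresh atomic proposition for each of its states. Extend $\M$ to $\M'$ by labelling each world $w$ with the state reached on reading $w$. Let $\E'$ have the events and relations of $\E$. In $\E'$, the precondition of $e$ is the disjunction of the states from which $e$ leads to an accepting state. The postcondition of $e$ for a state $q$ is the disjunction of the states from which $e$ leads to $q$, and the original propositions are unchanged.

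The model $\E'$ is propositional. Since $D$ contains $W$ and is closed under nonempty prefixes, $\M'\E'^*$ has domain $D$. It also has the same relations as $\M\E^*$, and the same valuation on the original propositions. We may therefore apply Theorem~\ref{th-amp} to $\M'$ and $\E'$.

On inputs of size $n\ge4$, this takes time $g(F_{2d+4}(n))$ for a fixed primitive recursive function $g$. That is at most $F_{2d+O(1)}(n)$, which is primitive recursive for fixed $d$ and at most $F_\omega(2n+O(1))$ in general.
\end{proof}

The lower bound is proved in the next section. Before that, we return to the invariant $\chi$. In the synthesis problem above, the agents do not know which protocol is in use. If they do, their knowledge must be evaluated inside the protocol, both in the objective and in the preconditions. The protocols that maintain $\chi$ in this sense are exactly the $\chi$-safe sets. Here any initial world or event may be excluded, and branches may be finite. Theorem~\ref{th-regular} thus gives the following.

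\begin{corollary}\label{cor-permissive}
For an ignorance event model and an ignorance formula $\chi$, there is a largest protocol, possibly empty, that maintains $\chi$ when the agents know the protocol. It is effectively regular.
\end{corollary}

A typical invariant is $\bigwedge_i\neg K_ip_i$, which says that no agent $i$ ever learns the secret $p_i$. The analogous problem for general finite-state systems is that of concurrent secrets, studied by Badouel et al.~\cite{BBBCD07}. There the largest control also exists, but it need not be regular.

\section{Ackermann-hardness}\label{sec-hard}

A \emph{counter machine} has finitely many states, among them $q_0$ and $q_f$, and transitions $(q,\mathit{op},q')$. The operation increments a counter, decrements a nonzero counter, tests a counter for zero, or does nothing. The machine \emph{halts} if some run leads from $q_0$, with all counters at zero, to $q_f$. This is undecidable \cite{Min67}. We assume an idle loop on $q_f$, so that halting runs can be padded.

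For every $L\in\Ack$ there is a primitive recursive map that sends an input $x$ to a machine and a number $k\ge1$ such that
\begin{equation}\label{eq-promise}
\text{the machine halts within $F_k(1)$ steps if $x\in L$, and does not halt if $x\notin L$.}
\end{equation}
Indeed, a counter machine simulates a Turing machine for $L$ on $x$ with exponential slowdown, and can enter $q_f$ only upon acceptance. If the Turing machine runs in time $F_\omega(p(|x|))$ with $p(n)\ge n$, then $k=p(|x|)+O(1)$ suffices, because $F_k(1)\ge F_{k-1}(k)$.

\subsection{Sites}

All our reductions use two agents $a$ and $b$, and the following description of an instance. There is a finite set of \emph{sites}. Each site has a finite alphabet, and in that site each letter has an \emph{$a$-observation}, a \emph{$b$-observation} and a \emph{guard}, which is $\top$ unless stated otherwise.

The worlds of $\M$ are the sites, and both relations are universal. Each site is also an atomic proposition, true at that world only. For each site $\site s$ and each of its letters there is an event, whose precondition is the conjunction of $\site s$ and the guard. Two events are $R_i$-related if they have the same $i$-observation. Both models are S5, and there is no factual change. We always take $E_0=E$.

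A history is then a site followed by a word over its alphabet, and we say that this word is \emph{alive} in the site. The formula $\hK_i\site s$ holds at a history exactly when some word alive in $\site s$ has the same sequence of $i$-observations.

The initial world will be a site $\site{root}$ without guards, so every history from it lies on an infinite branch. A plan for $\varphi$ therefore exists if and only if some protocol satisfies $\mathbf{EF}\varphi$. It is thus enough to prove our lower bounds for planning.

\subsection{Recursive definitions}

Consider words $\gamma$ over a finite alphabet $\Gamma$, with positions $1,\dots,|\gamma|$, and variables that range over sets of positions. A \emph{test} is a formula $\forall x_1\dots\forall x_r\,\beta$, where the $x_j$ range over positions and $\beta$ is a Boolean combination of comparisons of positions, letter predicates and memberships $x_j\in U$. For example, $U=\emptyset$ and $|U|\le1$ are tests, but $U\ne\emptyset$ is not. A \emph{call} is a formula $C(U,U')$, where $U,U'$ are set variables and $C$ is a fixed symbol for a binary relation on sets of positions.

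A \emph{rule} is a formula $C(X,Z)\leftrightarrow\exists\bar Y\,\psi$, where $\psi$ is built with $\wedge$ and $\vee$ from tests and calls in the set variables $X,Z,\bar Y$. A \emph{solution} of the rule on $\gamma$ is a relation $C$ for which it holds for all $X$ and $Z$. A \emph{query} is the universal closure of an arbitrary Boolean combination $\theta$ of tests and calls.

\begin{proposition}\label{prop-compile}
Given a rule and a query, one can build in elementary time a planning instance described by sites, with ignorance guards of modal depth at most one and a goal of modal depth at most two, such that:
\begin{enumerate}
\item if there is a solution plan, then the query holds on some word for some relation $C$;
\item if on some word the query holds for every solution of the rule, then there is a solution plan.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mathcal V$ be the set of all set variables used, and let $\Delta=\Gamma\times2^{\mathcal V}$. A word over $\Delta$ is a word $\gamma$ together with an assignment $\sigma$ of sets of positions to $\mathcal V$. Let $r$ bound the number of quantifiers in a test. A word over $\Delta$ falsifies a test if and only if one of its nonempty subwords of length at most $r$ does.

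The sites are $\site{root}$, $\site{body}$, $\site{call}_{U,U'}$ for $U,U'\in\mathcal V$, and $\site{avoid}_v$ for $v\in\Delta^+$ with $|v|\le r$. All have the alphabet $\Delta\cup\{\#\}$. Agent $a$ observes the letter. Agent $b$ observes $\#$ as $\#$, and for a letter $(g,A)\in\Delta$ she observes
\begin{itemize}
\item $g$, in $\site{root}$ and in $\site{avoid}_v$;
\item $g$ and the truth values of $X\in A$ and $Z\in A$, in $\site{body}$;
\item $g$ and the truth values of $U\in A$ and $U'\in A$, in $\site{call}_{U,U'}$.
\end{itemize}
We obtain epistemic formulas $\psi^\dagger$ and $\theta^\dagger$ as follows. A call $C(U,U')$ becomes $\hK_a\site{call}_{U,U'}$. A test becomes the conjunction of the formulas $\hK_a\site{avoid}_v$ for the words $v$ that falsify it. The guards are:
\[
\begin{array}{lll}
\text{site}&\text{letter}&\text{guard}\\\hline
\site{avoid}_{v\lambda}&\lambda\in\Delta&\hK_a\site{avoid}_v,\text{ or $\bot$ if $v$ is empty}\\
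\site{body}&\#&\psi^\dagger\\
\site{call}_{U,U'}&\#&\hK_b\site{body}.
\end{array}
\]
The goal is $K_b(\site{root}\to\theta^\dagger)$.

By induction on $|v|$, a word is alive in $\site{avoid}_v$ if and only if it does not have $v$ as a subword. So the translation of a test holds at a history exactly when the test holds on its sequence of letters from $\Delta$.

Consider any word $u$ in $\site{root}$, and let $\gamma$ be the sequence of its $\Gamma$-components, ignoring $\#$. The words in $\site{root}$ that $b$ confuses with $u$ are obtained by changing the assignment, and there is one such word $u_\sigma$ for each assignment $\sigma$. Whether $u_\sigma$ is alive in $\site{call}_{U,U'}$ is determined by its $b$-observations in that site, in a way that does not depend on $U$ and $U'$. So there is one relation $C_u$ such that $u_\sigma$ is alive there if and only if $C_u(\sigma(U),\sigma(U'))$. Consequently, $u$ is a solution plan if and only if the query holds on $\gamma$ for $C_u$. This proves the first claim.

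For the second, fix $\gamma$ and let $u\in\Delta^*$ have $\Gamma$-components $\gamma$. Let $C_t=C_{u\#^t}$, and let $B_t$ be the set of assignments $\sigma$ such that $u_\sigma\#^t$ is alive in $\site{body}$. Then $B_0$ and $C_0$ are full, and the guards give
\begin{align*}
\sigma\in B_{t+1}&\iff\sigma\in B_t\text{ and $\psi$ holds for $\sigma$ and $C_t$},\\
C_{t+1}(S,S')&\iff C_t(S,S')\text{ and some $\sigma\in B_t$ has $\sigma(X)=S$ and $\sigma(Z)=S'$}.
\end{align*}
Both sequences decrease in finite sets, so they are eventually constant, with values $B$ and $C$. Since $\psi$ is monotone in the relation, $\sigma\in B$ if and only if $\psi$ holds for $\sigma$ and $C$. Likewise, $C(S,S')$ holds if and only if some $\sigma\in B$ has $\sigma(X)=S$ and $\sigma(Z)=S'$. Hence $C$ is a solution of the rule. If the query holds for it, then $u\#^t$ is a solution plan for large $t$.
\end{proof}

\subsection{Counting on a ruler}

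We say that a relation $C$ \emph{counts} if, for every position $x$ and every set $Z$, $C(\{x\},Z)$ holds exactly when $|Z|<x$.

\begin{lemma}\label{lem-query}
Suppose that each letter of $\Gamma$ carries a transition of a counter machine. There is a query that holds on $\gamma$ for $C$ if and only if $C$ counts and $\gamma$ carries a nonempty halting run.
\end{lemma}

\begin{proof}
Being a singleton is a Boolean combination of tests. A query can therefore quantify universally over positions, and over sets defined from them by tests. It can also refer to the first position, the last position and consecutive positions, since these are properties of singletons expressed by tests. We take the conjunction of three conditions.
\begin{enumerate}
\item $C(\{1\},Z)$ is equivalent to $Z=\emptyset$. For $x>1$, $C(\{x\},\emptyset)$ holds, and $C(\{x\},Z)$ is equivalent to $C(\{x-1\},Z\setminus\{z\})$ for all $z\in Z$.
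\item The word is nonempty, and its transitions form a path from $q_0$ to $q_f$.
\item For each counter and each position $y$, let $I^+$ and $I^-$ be the sets of positions up to $y$ that increment and decrement it. For all $x$, $C(\{x\},I^+)$ implies $C(\{x\},I^-)$. If $y$ tests this counter for zero, the converse holds too.
\end{enumerate}
By induction on $x$, the first condition says that $C$ counts. Given this, the third says that $|I^-|\le|I^+|$, with equality at zero tests.
\end{proof}

We now look for a rule whose solutions count. The natural candidate is
\begin{equation}\label{eq-rule}
\begin{split}
C(X,Z)\leftrightarrow{}&\bigl(X\subseteq\{1\}\wedge Z=\emptyset\bigr)\\
&\vee\exists M,Z'\,\bigl(\One(M,X)\wedge\mathrm{next}(M,X)\wedge|Z\setminus Z'|\le1\wedge C(M,Z')\bigr).
\end{split}
\end{equation}
Here $\mathrm{next}(M,X)$ is the test saying that, for all $m\in M$ and $x\in X$, $m<x$ and no position lies between them. The formula $\One(M,X)$ should say that $M$ is a singleton, but no test can force a set to be nonempty. Instead, we choose $M$ inside a set known to have exactly $p$ elements, and check recursively that fewer than $p$ remain. This needs a word that contains such sets everywhere, with $p$ always below the current position. The use of a yardstick goes back to Stockmeyer \cite{Sto74}, and Ackermannian lower bounds for monotone systems are familiar from lossy counter machines \cite{Sch10}.

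For $j\ge0$ and $p\ge1$ we define a word $\rho_j(p)$ over $\{0,\dots,j-1\}$, meant to be written just after position $p$. We let $f_j(p)=p+|\rho_j(p)|+1$ be the position that follows it. The word $\rho_0(p)$ is empty, and
\[\rho_{j+1}(p)=j\;\rho_j(p_1)\;j\;\rho_j(p_2)\;\cdots\;j\;\rho_j(p_{p-1})\;j,\qquad p_1=p+1,\quad p_{n+1}=f_j(p_n).\]
This word has $p$ letters $j$, at positions $p_1,\dots,p_p$. The \emph{ruler of height} $k\ge1$ is the word
\[k\;\rho_k(1)\;k\;\rho_k(3)\;k .\]
Its second letter $k$ is at position $3$, so its length is $f_k(3)$. We have $f_0(p)=p+1$ and $f_{j+1}(p)=f_j^{\,p-1}(p+1)+1$. Induction on $j$ gives $f_j(p+2)\ge F_j(p)+2$, so the ruler is longer than $F_k(1)$.

Call the letter at a position its \emph{level}, and let $L_j$ be the set of positions of level $j$. A \emph{frame} of level $j+1$ is a pair $p<q$ of positions of that level with only smaller levels in between. Its \emph{children} are the positions of level $j$ between $p$ and $q$. By construction:
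\begin{itemize}
\item $|L_k|=3$, and every other position is a child of exactly one frame, its \emph{parent};
\item a frame $(p,q)$ has exactly $p$ children;
\item the two ends of a frame of level less than $k$ have the same parent.
\end{itemize}

Let $\One=\bigvee_{j\le k}\One_j$, where for $j<k$
\begin{align*}
\One_k(M,X)={}&|M|\le1\wedge M\subseteq L_k\wedge|L_k\setminus M|\le2,\\
\One_j(M,X)={}&|M|\le1\wedge\exists Y,Y',O\,\bigl(\One_{j+1}(Y,X)\wedge\One_{j+1}(Y',X)\\
&\hspace{10em}{}\wedge Y<X\wedge\alpha_j\wedge C(Y,O)\bigr).
\end{align*}
The test $Y<X$ says that all elements of $Y$ precede all elements of $X$. The test $\alpha_j$ says that, for all $p\in Y$, $q\in Y'$ and all positions $y$:
\[p<q,\qquad p<y<q\to y\in L_0\cup\dots\cup L_j,\qquad y\notin M\cap O,\]
\[y\in M\cup O\leftrightarrow(p<y<q\wedge y\in L_j).\]
If $Y=\{p\}$ and $Y'=\{q\}$ are of level $j+1$, this means that $(p,q)$ is a frame whose set of children is the disjoint union of $M$ and $O$. After renaming the bound variables and moving their quantifiers to the front, \eqref{eq-rule} is a rule.

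\begin{lemma}\label{lem-ruler}
On the ruler of height $k$, every solution of \eqref{eq-rule} counts.
\end{lemma}

\begin{proof}
Fix a position $x$, and assume that $C(\{p\},Z)$ is equivalent to $|Z|<p$ for all $p<x$. We show by downward induction on $j$ that:
\begin{enumerate}
\item[(i)] if $\One_j(M,\{x\})$ holds, then $M$ is a singleton of level $j$;
\item[(ii)] if $y\in L_j$, and either $j=k$ or the parent of $y$ starts before $x$, then $\One_j(\{y\},\{x\})$ holds.
\end{enumerate}
For $j=k$ both follow from $|L_k|=3$. Let $j<k$.

For (i), the witnesses $Y$ and $Y'$ are singletons of level $j+1$, and they form a frame $(p,q)$ with $p<x$. Its $p$ children are shared between $M$ and $O$. From $C(\{p\},O)$ we get $|O|<p$, so $M$ is nonempty.

For (ii), let $(p,q)$ be the parent of $y$, so $p<x$. If $j+1<k$, the common parent of $p$ and $q$ starts before $p$. In all cases (ii) applies to $p$ and $q$. Take $Y=\{p\}$, $Y'=\{q\}$, and let $O$ consist of the $p-1$ children other than $y$. Then $C(Y,O)$ holds, as required.

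Now consider \eqref{eq-rule} for $X=\{x\}$. If $x=1$, then (i) excludes the second disjunct, so $C(\{1\},Z)$ means $Z=\emptyset$. If $x>1$, the first disjunct is false. By (i) and (ii), $\One(M,X)\wedge\mathrm{next}(M,X)$ holds exactly for $M=\{x-1\}$. So $C(\{x\},Z)$ holds if and only if there is $Z'$ with $|Z\setminus Z'|\le1$ and $|Z'|<x-1$, that is, if and only if $|Z|<x$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th-main}]
Take a machine and a number $k$ as in \eqref{eq-promise}. Let $\Gamma$ consist of the pairs of a level in $\{0,\dots,k\}$ and a transition. Apply Proposition~\ref{prop-compile} to the rule \eqref{eq-rule} and the query of Lemma~\ref{lem-query}. This takes time elementary in $k$ and the size of the machine.

If there is a solution plan, the query holds on some word, so the machine halts. Conversely, suppose that the machine halts within $F_k(1)$ steps. Pad its run to the length of the ruler, and pair the two words. By Lemmas~\ref{lem-ruler} and~\ref{lem-query}, the query holds on this word for every solution of the rule, so there is a solution plan.
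\end{proof}

In particular, the length of a shortest solution plan has no primitive recursive bound, and $\ell$ in Theorem~\ref{th-regular} cannot be replaced with a primitive recursive function of the input size. Either bound would give a primitive recursive planning algorithm.

\section{Factual change and knowledge preconditions}

The ruler was needed only to say that a set is nonempty. One changing fact says this directly.

\begin{theorem}\label{th-post}
Epistemic planning and epistemic protocol synthesis are undecidable for two agents, S5 models, and preconditions that are ignorance formulas of modal depth at most one, if events may set one designated atomic proposition to true.
\end{theorem}

\begin{proof}
In \eqref{eq-rule}, take $M\ne\emptyset$ for $\One(M,X)$. The last paragraph of the proof of Lemma~\ref{lem-ruler} now shows that every solution counts, on every word.

Extend the construction of Proposition~\ref{prop-compile} with a proposition $m$, initially false everywhere, and a site $\site{some}$ with the alphabet and observations of $\site{root}$. In this site, the letters $(g,A)$ with $M\in A$ set $m$ to true, and $\#$ has guard $m$. Translate $M\ne\emptyset$ as $\hK_a\site{some}$. After $u_\sigma\#^t$ with $u\in\Delta^*$, this formula is true if $t=0$, and is equivalent to $\sigma(M)\ne\emptyset$ if $t\ge1$. As it occurs positively in $\psi^\dagger$, the limit $C$ is still a solution of the rule, and both claims of the proposition remain valid. With the query of Lemma~\ref{lem-query}, a solution plan exists if and only if the machine halts.
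\end{proof}

Without factual change, knowledge of a propositional formula is never lost, just as ignorance is never regained. One might therefore expect the dual of Theorem~\ref{th-main} to hold. It does not.

\begin{theorem}\label{th-knowledge}
Epistemic planning and epistemic protocol synthesis are undecidable for two agents and S5 models without factual change, even if every precondition has the form $p\wedge K_i\beta$ with $p\in\AP$ and $\beta$ propositional, and the goal has no nested knowledge operators.
\end{theorem}

\begin{proof}
Take a machine with counters $1,\dots,k$. A word $c\in\{0,\dots,k\}^*$ represents the counter values: counter $j$ is the number of letters $j$, and the letters $0$ form a reserve. Agent $b$ will observe words of the form $c\,\#^t\,\$$, where the letters $\#$ pay for the steps of the machine.

For a transition $\delta=(q,\mathit{op},q')$, let $\Theta_\delta$ be the following alphabet. Each letter has an \emph{old} and a \emph{new} value, which for a pair are its two components.
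\begin{itemize}
\item The pairs $(j,j)$ for $0\le j\le k$, except when $\mathit{op}$ tests counter $j$ for zero.
\item The \emph{move} $\mu$, which is $(0,j)$ if $\mathit{op}$ increments $j$ and $(j,0)$ if it decrements $j$. Other transitions have no move.
\item The pairs $(\#,\#)$, $(\#,\$)$ and $(\$,\$)$, and a letter $\star$ whose old and new values are $\#$.
\end{itemize}

We use formulas $\seen_i(o)$, saying that agent $i$ has made observation $o$. To obtain one, add a site $\site{no}_{i,o}$ without guards, whose letters are all the $i$-observations used below except $o$, each observed as itself. Then put $\seen_i(o)=K_i\neg\site{no}_{i,o}$. We also put $\Win(q_f)=\top$ and, for $q\ne q_f$,
\[\Win(q)=\bigvee_{\delta\text{ leaving }q}\hK_b\,\site{do}_\delta .\]
The truth of $\Win(q)$ depends only on the sequence of $b$-observations. The remaining sites are as follows.
\begin{itemize}
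\item $\site{do}_\delta$ has alphabet $\Theta_\delta$. Agent $a$ observes the letter and $b$ its old value. The guard of $\star$ is $\seen_a((\#,\$))$. The guard of $(\$,\$)$ is $K_a\neg\site{fail}_\delta$, in conjunction with $\seen_a(\mu)\wedge K_a\neg\site{two}_\delta$ if $\delta$ has a move.
\item $\site{fail}_\delta$ has alphabet $\Theta_\delta$. Agent $a$ observes the letter and $b$ its new value. The guard of $\star$ is $\neg\Win(q')$.
\item $\site{two}_\delta$, if $\delta$ has a move, has alphabet $\Theta_\delta\cup\{\mu'\}$. Both agents observe the letter, except that $a$ observes $\mu'$ as $\mu$. The guard of $\star$ is $\seen_b(\mu)\wedge\seen_b(\mu')$.
\item $\site{root}$ has letters $0$, $\#$ and $\$$, observed by both agents.
\item $\site{late}$ has letters $0$, $0'$, $\#$ and $\$$. Both agents observe the letter, except that $b$ observes $0'$ as $0$. The guard of $0'$ is $\seen_a(\#)$, and the guard of $\$$ is $\seen_a(0')$.
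\end{itemize}
Each guard is $\bot$ or a conjunction of formulas $K_i\neg\site s$ for a single agent $i$. On S5 models it is thus equivalent to some $K_i\beta$ with $\beta$ propositional. The goal is $K_b\neg\site{late}\wedge\Win(q_0)$.

A word in $\site{root}$ has a counterpart alive in $\site{late}$ exactly when it contains no $\$$, or has the subword $\#0$ before its first $\$$. So the first conjunct of the goal says that the plan has a prefix in $0^*\#^*\$$. By the two claims below, a solution plan exists if and only if the machine halts.

\smallskip
\emph{Claim 1. If $\Win(q)$ holds when $b$ has observed $c\,\#^t\,\$\,z$, for any word $z$, then the machine can reach $q_f$ from state $q$ with the counter values $c$.}

We argue by induction on $t$, and may assume $q\ne q_f$. For some $\delta=(q,\mathit{op},q')$, a word with these old values is alive in $\site{do}_\delta$. Let $v\,(\$,\$)$ be its prefix with old values $c\,\#^t\,\$$. Let $c'$ consist of the new values of the first $|c|$ letters of $v$.

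If $\delta$ has a move, then $v$ contains $\mu$, by the guard of $(\$,\$)$. All occurrences of $\mu$ precede all occurrences of $\star$. If there were two, replacing one with $\mu'$ would give a word alive in $\site{two}_\delta$, which the same guard excludes. If $\delta$ has no move, then $c'=c$, and a zero test succeeds by the definition of $\Theta_\delta$. In all cases $\delta$ leads from $(q,c)$ to $(q',c')$.

The guard also says that $v$ is not alive in $\site{fail}_\delta$. So $v$ has a prefix $v'\star$ such that $\Win(q')$ holds when $b$ has observed the new values of $v'$. As $v'\star$ is alive in $\site{do}_\delta$, the word $v'$ contains $(\#,\$)$. Its new values therefore form a word $c'\,\#^{t'}\,\$\,z'$ with $t'<t$, and the induction hypothesis applies.

\smallskip
\emph{Claim 2. If the machine reaches $q_f$ from $(q,c)$ in $n$ steps, and $c$ has at least $n$ letters $0$, then $\Win(q)$ holds when $b$ has observed $c\,\#^{2n}\,\$$.}

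We argue by induction on $n$, and may assume $q\ne q_f$. Let $\delta=(q,\mathit{op},q')$ be the first transition of the run. Choose a word $v_1$ over $\Theta_\delta$ with old values $c$, which contains the move exactly once if $\delta$ has one. Its new values $c'$ represent the next counter values, and include at least $n-1$ letters $0$. Let
\[v=v_1\,(\#,\#)^{2n-2}\,(\#,\$)\,\star .\]
This word is alive in $\site{do}_\delta$. The new values before $\star$ are $c'\,\#^{2n-2}\,\$$, so by induction $v$ is not alive in $\site{fail}_\delta$. If $\delta$ has a move, then $\seen_a(\mu)$ holds after $v$. Moreover, no word alive in $\site{two}_\delta$ has the $a$-observations $v$, since the guard of $\star$ there requires two moves. Hence $v\,(\$,\$)$ is alive in $\site{do}_\delta$, and its old values are $c\,\#^{2n}\,\$$.
\end{proof}

\section{Discussion}

The connection between DEL and regular structures found in \cite{AMP14} reaches beyond propositional events, although for a different reason. With propositional events, an automaton only has to remember the current valuation. With ignorance events, it remembers the subwords of the history up to some length, and this length is in general Ackermannian. Once the automaton is built, the events can be made propositional, so any other decidability result that concerns only the generated forest transfers as well. For events without factual change, Theorems~\ref{th-main} and~\ref{th-knowledge} show that arbitrarily nested ignorance is decidable while one level of knowledge is not.

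Several questions remain. Our lower bound uses goals with two nested knowledge operators and a growing number of events, and we do not know the exact complexity when either is further restricted. We have not treated common knowledge, in goals or in preconditions. Corollary~\ref{cor-permissive} lets the protocol forbid any event and imposes no liveness condition, and it would be useful to add uncontrollable events and nonblocking requirements. Finally, practical protocols test both knowledge and ignorance. The proof of Theorem~\ref{th-knowledge} relies on knowledge guards that depend on one another cyclically, which suggests looking for decidable classes in which only ignorance may be used recursively.

\end{document}
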